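\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Gm}{\mathbf{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eg}{\bar{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Redundancy of Distributed Remote Vector Gaussian Source Coding to All Logarithmic Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless Gaussian vector source is estimated from a coded observation and from side information at the decoder, under a matrix bound on the expected error covariance. The rate-distortion function $R$ of this problem is known. We determine how the least rate $R_N$ of a fixed-rate code of blocklength $N$ approaches it. If the observation and the side information are jointly nondegenerate and the constraint is strictly feasible, then
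\[
R_N=R+\min_{a\ge0}\big\{a\sqrt{V/N}+c\,Q(a)\big\}+O(N^{-1/2-\delta}).
\]
Here $Q$ is the Gaussian tail function, $V$ and $c$ are explicit, and $\delta>0$ depends on the source and the constraint. This gives the complete expansion of the redundancy in powers of $1/\log N$. For a scalar observation, which includes the classical Gaussian Wyner--Ziv problem, the remainder is $O(\log N/N)$, so the optimal message length is determined to within $O(\log N)$ nats. In dimension two we show that no single $\delta>0$ works for all sources.
\end{abstract}

\section{Introduction}

\subsection{Notation and Problem Statement}
Let $\m x\in\mathbb R^{n_x}$, $\m y\in\mathbb R^{n_y}$ and $\m z\in\mathbb R^{n_z}$ be zero-mean and jointly Gaussian. Throughout, $(\m y,\m z)$ has a nonsingular covariance matrix; the case $\m x=\m y$ is allowed. The columns of $X,Y,Z$ are $N$ independent copies of the triple. An encoder maps the observation $Y$ to a message $w\in\{1,\dots,M\}$. The decoder forms $\hat X=\E[X|w,Z]$, and we require
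\begin{equation}\label{con}
\tfrac1N\E\big[(X-\hat X)(X-\hat X)^T\big]\preceq\m D,
\end{equation}
where $\m D\succ\Sg_{\m x|\m{yz}}$ is given and $\Sg$ with a subscript denotes a covariance or conditional covariance matrix. Let $R_N(\m D)$ be the least possible value of $\frac1N\log M$, in nats. Its limit is the rate-distortion function (RDF) $R(\m D)$, and $R_N(\m D)-R(\m D)$ is the \emph{redundancy}.

After an invertible linear change of $\m z$,
\[
\m x=\m{Cy}+\m C'\m z+\m n_0,\qquad \m z=\m{Hy}+\m n,
\]
where $\m n_0$ is independent of $(\m y,\m z)$ and $\m n\sim\mathcal N(0,\m I)$ is independent of $\m y$. We write $Z=\m HY+W$, $\Sg=\Sg_{\m y|\m z}$ and $\bar Y=\E[Y|Z]=\Sg\m H^TZ$. Note that $\m H\Sg\m H^T\prec\m I$. Let $\hat Y=\E[Y|w,Z]$ and $\m K'=\frac1N\E[(Y-\hat Y)(Y-\hat Y)^T]$. Then $\m K'\preceq\Sg$, and (\ref{con}) is equivalent to
\begin{equation}\label{con2}
\m C\m K'\m C^T\preceq\Sg_2:=\m D-\Sg_{\m x|\m{yz}}.
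\end{equation}

Boldface letters are vectors and matrices of fixed size. Matrices with $N$ columns are called blocks. We use the Frobenius inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$, and put $t_+=\max(t,0)$. The standard normal density and upper tail are $\phi$ and $Q$. Constants $C$ and implied constants may depend on the source and on $\m D$, but not on $N$ or the code.

For random $\xi$ and $\eta$, the notation $\xi=O_*(\eta)$ means that for every $k$ there is a $C$ with $\Pb(\|\xi\|>C\eta)\le CN^{-k}$. For example, $YY^T=N\Sg_{\m y}+O_*(\sqrt{N\log N})$. The variables to which we apply this notation have moments bounded by powers of $N$, so the exceptional events can be ignored in expectations at a cost of $O(N^{-2})$.

\subsection{Applications}
The model describes a link of an acoustic sensor network whose receiving node has its own measurement \cite{Z14}, and a multi-antenna relay that compresses its received signal \cite{Tian}. Such links work on frames of limited length. The RDF does not change when the encoder is given $\m z$, so it hides the price of distributed operation. The redundancy measures this price. Our result also identifies the probability with which an asymptotically optimal link should be allowed to lose a frame.

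\subsection{Related Work}
Zahedi, \O stergaard, Jensen, Naylor and Bech \cite{Z14} diagonalized $\m C\Sg\m C^T$ and $\Sg_2$ simultaneously, with diagonal entries $\lambda_i$ and $\lambda_i'$. Their main theorem is
\begin{equation}\label{old}
\frac12\sum_i\log\max\Big(\frac{\lambda_{(i)}}{\lambda'_{(i)}},1\Big)\le R(\m D)\le\frac12\sum_i\log\max\Big(\frac{\lambda_i}{\lambda_i'},1\Big),
\end{equation}
where on the left the two sequences are sorted separately. They later proved that the upper bound is exact \cite{Z16}. Tian and Chen \cite{Tian} had found the RDF for mean-squared error. These results extend the work of Wyner and Ziv \cite{WZ,Wyner} and concern the limit $N\to\infty$.

Without side information, the redundancy has order $\log N/N$ under regularity conditions \cite{ZYW,Fan}. With side information at the decoder, the lossless case is treated in \cite{He}. For lossy coding, second-order achievability bounds are given in \cite{WKT,LiLi} and a second-order characterization for discrete sources in \cite{Zhou}. These three papers fix the probability of excess distortion, which is a different criterion from (\ref{con}). The closest work we know for expected distortion is that of Kochman, Ordentlich and Polyanskiy \cite{KOP} on joint source-channel coding. They prove a lower bound of order $N^{-1/2}$ in a binary example, and observe that separate coding loses at least order $\sqrt{\log N/N}$.

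We replace (\ref{old}) by bounds on $R_N(\m D)$ that agree to within $O(N^{-1/2-\delta})$, and to within $O(\log N/N)$ when $n_y=1$. At this precision the converse must show that no code, however gracefully it degrades, pays appreciably less for atypical side information than a code that discards the binned part of its message.

Several of our tools are borrowed. The upper bound uses the quantize-and-bin scheme of \cite{WZ}, Gaussian types as in \cite{AM}, and a test channel that depends on the empirical statistics of the observation, as in \cite{LiLi}. The lower bound introduces an auxiliary noisy observation, a device that goes back to Ozarow \cite{Oz}. It also uses the Hatsell--Nolte identity \cite{HN} and Stein's equation \cite{CGS}.

Section II defines the constants and collects preliminary lemmas. Section III states and proves the main theorem. Section IV treats special cases, and Section V concludes.

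\section{Simultaneous Diagonalization and Gaussian Estimates}
Write $\Sg^{1/2}\m C^T\Sg_2^{-1}\m C\Sg^{1/2}=\m O\diag\{\gamma_i\}\m O^T$ with $\m O$ orthogonal. The nonzero $\gamma_i$ are the nonzero ratios $\lambda_i/\lambda_i'$. Put
\begin{equation}\label{K}
\m K=\Sg^{1/2}\m O\diag\{1/\max(\gamma_i,1)\}\m O^T\Sg^{1/2}.
\end{equation}
The formula of \cite{Z16} then reads $R(\m D)=\frac12\log(\det\Sg/\det\m K)$.

\begin{lemma}\label{LK}
We have $0\prec\m K\preceq\Sg$ and $\m{CKC}^T\preceq\Sg_2$. If $0\preceq\m K'\preceq\Sg$ satisfies (\ref{con2}), then $\tr(\m K^{-1}\m K')\le n_y$.
\end{lemma}
\begin{IEEEproof}
The columns $\m l_i$ of $\m L=\Sg_2^{-1/2}\m C\Sg^{1/2}\m O$ are orthogonal, with $\|\m l_i\|^2=\gamma_i$. This gives the first claim. Write $\m K'=\Sg^{1/2}\m{OJO}^T\Sg^{1/2}$, so that $\m J\preceq\m I$ and $\m{LJL}^T\preceq\m I$. Testing the latter on $\m l_i$ gives $\gamma_iJ_{ii}\le1$. Hence $\tr(\m K^{-1}\m K')=\sum_i\max(\gamma_i,1)J_{ii}\le n_y$.
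\end{IEEEproof}

With $\dagger$ denoting the pseudoinverse, define
\begin{gather}
\m A=\Sg-\m K,\qquad \m B=\m{HAH}^T,\qquad \m S=\m{AH}^T\m B^\dagger\m{HA},\nonumber\\
V=\tr\big(\m B-\tfrac12\m B^2\big),\qquad c=\tfrac12\tr(\m K^{-1}\m S).\label{Vc}
\end{gather}
Since $0\preceq\m B\prec\m I$, the numbers $V$ and $c$ are both positive if $\m B\neq0$ and both zero otherwise. Replacing $\m y$ by $\m K^{-1/2}\m y$ changes none of $R_N$, $\m B$, $V$, $c$. In all the remaining proofs we therefore take $\m K=\m I$. Then $\Sg\succeq\m I$, so $\m H^T\m H\prec\m I$.

\begin{lemma}\label{LT}
We have $0\preceq\m S\preceq\m A$ and $\m{HS}=\m{HA}$. If $\m K=\m I$, there is a matrix $\m T$ such that $\tr(\m H^T\m{TA})=c$ and $\ip{\m{Hd}}{\m{Td}}\le\frac12\|\m d\|^2$ for all $\m d$.
\end{lemma}
\begin{IEEEproof}
The matrix $\m A^{1/2}\m H^T\m B^\dagger\m{HA}^{1/2}$ is the orthogonal projection onto the range of $\m A^{1/2}\m H^T$. This gives the first two claims.

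The range of $\m{AH}^T$ meets $\ker\m H$ only in $0$. So there is a projection $\m\Pi$ onto $\ker\m H$, possibly oblique, with $\m{\Pi AH}^T=0$. Since $\m I-\m\Pi$ vanishes on $\ker\m H$, it equals $\m{JH}$ for some $\m J$. With $\m T=\frac12\m J^T(\m I+\m\Pi)$,
\[
\ip{\m{Hd}}{\m{Td}}=\tfrac12\big(\|\m d\|^2-\|\m{\Pi d}\|^2\big).
\]
Finally $\m{\Pi S}=0$ and $\m\Pi(\m A-\m S)=\m A-\m S$. Hence $\tr(\m H^T\m{TA})=\frac12\tr(\m A-\m{\Pi A\Pi}^T)=\frac12\tr\m S$.
\end{IEEEproof}

\begin{lemma}\label{LQ}
Let $W$ be a standard Gaussian block, $g$ a fixed block, and $\m B$ any matrix with $0\preceq\m B\preceq\m I$. The variable
\begin{equation}\label{q}
q=\ip gW-\tfrac12\big(\ip W{\m BW}-N\tr\m B\big)
\end{equation}
has mean zero and variance $\sigma^2=\|g\|^2+\frac N2\tr\m B^2$. If $\sigma^2/N$ stays in a compact subset of $(0,\infty)$, then, uniformly for $0\le a\le\log N$,
\[
\Pb(\pm q>a\sigma)=Q(a)\big(1+O((1+a^3)/\sqrt N)\big).
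\]
\end{lemma}
\begin{IEEEproof}
We may take $\m B=\diag\{b_i\}$. If $g_i$ are the rows of $g$, then
\[
\log\E e^{tq}=\sum_i\Big[\frac{t^2\|g_i\|^2}{2(1+tb_i)}-\frac N2\big(\log(1+tb_i)-tb_i\big)\Big].
\]
This is analytic and $O(N)$ for complex $|t|\le\frac12$. By Cauchy's estimates, the cumulants of $q/\sigma$ of order $j\ge3$ are at most $j!/L^{j-2}$ in absolute value, with $L=\sqrt N/C$. For a standardized variable with such cumulants, both tails equal $Q(a)(1+O((1+a^3)/L))$ when $a=o(L^{1/3})$ \cite[Lemma 2.3]{SS}.
\end{IEEEproof}

\begin{lemma}\label{LC}
Let $\m\Theta=\left[\begin{smallmatrix}\Gm&\m F\\\m F^T&\m I\end{smallmatrix}\right]$ range over a compact set of positive definite matrices. Let $Y$ be a fixed block with $YY^T/N=\Gm+O(1/N)$, and let $U$ be a standard Gaussian block. For large $N$, the probability that $YU^T/N$ and $UU^T/N$ are within $1/N$ of $\m F$ and $\m I$, respectively, is at least $N^{-C}(\det\m\Theta/\det\Gm)^{N/2}$.
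\end{lemma}
\begin{IEEEproof}
Put $\Gm_Y=YY^T/N$. The columns of $\m J=YU^T/N$ are independent $\mathcal N(0,\Gm_Y/N)$. The matrix $\m\Omega=UU^T/N-\m J^T\Gm_Y^{-1}\m J$ is independent of $\m J$, with a Wishart density proportional to $(\det\m\Omega)^{N/2-O(1)}e^{-N\tr\m\Omega/2}$. The maximum of this density is at least $1/C$, because half of its mass lies in a fixed bounded set. On compact sets with $\m\Omega\succ0$, the joint density is therefore at least
\[
C^{-1}\exp\Big\{\frac N2\big[\log\det\m\Omega+\tr(\m I-\m\Omega-\m J^T\Gm_Y^{-1}\m J)\big]\Big\}.
\]
On the event in question the bracket equals $\log(\det\m\Theta/\det\Gm)+O(1/N)$. The event has volume $N^{-O(1)}$ in the coordinates $(\m J,\m\Omega)$.
\end{IEEEproof}

\section{Main Results}
With $V$ and $c$ as in (\ref{Vc}), let
\[
\Lambda_N=\min_{a\ge0}\big\{a\sqrt{V/N}+c\,Q(a)\big\}.
\]
If $V>0$ and $N$ is large, the minimizer is
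\begin{equation}\label{aN}
a_N=\sqrt{\log\frac{c^2N}{2\pi V}},\qquad\text{for which}\quad c\,\phi(a_N)=\sqrt{V/N}.
\end{equation}
Then $Q(a_N)$ has order $(N\log N)^{-1/2}$, and $N\Lambda_N\sim\sqrt{VN\log N}$.

\begin{theorem}\label{main}
Let $(\m y,\m z)$ have a nonsingular covariance matrix, and let $\m D\succ\Sg_{\m x|\m{yz}}$. There are $C,\delta>0$, depending on the source and on $\m D$, such that for all large $N$
\begin{equation}\label{bounds}
\Lambda_N-CN^{-1/2-\delta}\le R_N(\m D)-R(\m D)\le\Lambda_N+C\,\frac{\log N}N .
\end{equation}
If $n_y=1$ or $V=0$, then
\begin{equation}\label{sharp}
R_N(\m D)=R(\m D)+\Lambda_N+O\Big(\frac{\log N}N\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Section III-A proves the upper bound. Section III-B proves the lower bound in (\ref{bounds}) and settles $V=0$. Section III-C sharpens the lower bound for $n_y=1$.
\end{IEEEproof}

\subsection{Upper Bound}
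The code has two layers. The first is independent of the side information and is sent in full. The second is binned with a margin $\mu$ and is discarded with probability about $p$. If $V>0$, take $\mu=a_N\sqrt{NV}$ and $p=Q(a_N)$. If $V=0$, take $\mu=p=0$. We assume $\m A\ne0$, since otherwise no message is needed.

\emph{Test channel.} For $0\prec\m J\preceq\Sg$ put $\m P(\m J)=(\m J^{-1}-\m H^T\m H)^{-1}$. This is the prior covariance that observing $\m z$ reduces to $\m J$. The map is increasing, and its inverse is $\m P\mapsto\m P-\m{PH}^T(\m I+\m{HPH}^T)^{-1}\m{HP}$. Since $\m P(\Sg)=\Sg_{\m y}$ and $\m H(\m A-\m S)=0$, we get $\m P(\m I+\m S)=\Sg_{\m y}-(\m A-\m S)$.

Put $\m K_p=\m I-p\m S$ and $\m P_p=\m P(\m K_p)$. We may then write
\[
\m y=\m F_0\m u_0+\m F_1\m u_1+\boldsymbol\nu,\qquad \m F_0=(\m A-\m S)^{1/2},\quad\m F_1=(\m P(\m I+\m S)-\m P_p)^{1/2},
\]
where $\m u_0,\m u_1\sim\mathcal N(0,\m I)$, $\boldsymbol\nu\sim\mathcal N(0,\m P_p)$ and $\m n$ are independent. Let $\m u=(\m u_0,\m u_1)$ and $\m F=[\m F_0\ \m F_1]$. In this model $\m{HF}_0=0$, $\Sg_{\m y|\m{uz}}=\m K_p$ and $\Sg_{\m y|\m u_0\m z}=\m I+\m S$. Also
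\[
R_p:=I(\m y;\m u|\m z)=R(\m D)+cp+O(p^2).
\]

The information density $\imath(\m u_1;\m z)=\log[p(\m z|\m u_1)/p(\m z)]$ is quadratic. Its gradient in $\m z$ is $\m H(\E[\m y|\m u,\m z]-\E[\m y|\m z])$, which has covariance $\m B_p=(1+p)\m B$. This gradient equals $\m g-\m B_p\m n$, with $\m g$ linear in $(\m y,\m u)$. Hence
\begin{equation}\label{gvar}
\E\|\m g\|^2=\tr(\m B_p-\m B_p^2).
\end{equation}

\emph{Adaptation.} For $(\Gm,\lambda)$ near $(\Sg_{\m y},1)$ let
\[
\m\Theta(\Gm,\lambda)=\begin{bmatrix}\Gm&\lambda\m F\\\lambda\m F^T&\m I\end{bmatrix},\qquad I_1=\frac12\log\frac{\det\Gm}{\det\m\Theta}.
\]
Let $I_2$ be the mean of the fixed function $\imath(\m u_1;\m{Hy}+\m n)$ when $(\m y,\m u)$ has second moment $\m\Theta$. At $(\Sg_{\m y},1)$ we have $I_1-I_2=R_p$ and
\[
\partial_\lambda(I_1-I_2)=\tr\m F^T\big[\m P_p^{-1}-\m H^T(\m I+\m{HP}_p\m H^T)^{-1}\m H\big]\m F=\tr\m F^T\m P_p^{-1}\m K_p\m P_p^{-1}\m F>0.
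\]
The implicit function theorem gives a smooth $\lambda(\Gm)$ with $\lambda(\Sg_{\m y})=1$ and $I_1-I_2=R_p$. Its domain and the bounds on its derivatives are uniform in small $p$.

\emph{Encoder.} Draw two independent infinite lists of standard Gaussian blocks. Give each block of the second list an independent label of fair bits. Let $\Gm=YY^T/N$. If $\|\Gm-\Sg_{\m y}\|>C\sqrt{\log N/N}$, the encoder declares failure. Otherwise it selects the first $U_0$ in the first list, and then the first $U_1$ in the second, that match $\m\Theta(\Gm,\lambda(\Gm))$ in the sense of Lemma \ref{LC}.

Apply that lemma to $Y$ and then to $(Y,U_0)$. It gives integers $k_0,k_1\ge0$, depending only on $Y$, with $k_0+k_1=NI_1+O(\log N)$, such that the two indices are at most $e^{k_0}$ and $e^{k_1}$ except with probability $e^{-N}$. If they are larger, the encoder declares failure. For large $C$ the total failure probability is $O(N^{-10})$.

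The encoder sends $k_0$, $k_1$, $m$, the index of $U_0$, and the first $m$ bits of the label of $U_1$, where
\[
m=\big\lceil(k_1-NI_2+\mu+11\log N)/\log2\big\rceil.
\]
For every $Y$ this takes $NR_p+\mu+O(\log N)=N(R(\m D)+\Lambda_N)+O(\log N)$ nats.

\emph{Decoder.} A block $U$ among the first $e^{k_1}$ of the second list is accepted if its label matches and
\[
\imath(U;Z)\ge t:=k_1-m\log2+10\log N,
\]
where $\imath$ is summed over columns. For each fixed position in the list, $\E[e^{\imath(U;Z)}|Y,Z]=1$. So a wrong block is accepted with probability at most $e^{k_1}2^{-m}e^{-t}=N^{-10}$.

Given $(Y,U_0,U_1)$, we have $\imath(U_1;Z)=NI_2+O(1)+q$, where $q$ has the form (\ref{q}) with matrix $\m B_p$. Thus $U_1$ is accepted whenever $q+\mu\ge0$. If $V=0$, this always holds. Otherwise (\ref{gvar}) shows that $q$ has variance $NV(1+O(\sqrt{\log N/N}))$. By Lemma \ref{LQ}, the probability of rejection is at most
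\[
p\big(1+O(N^{-1/2}\log^{3/2}N)\big)=p+O(\log N/N).
\]
If exactly one block is accepted, the decoder applies the linear map $\E[\m y|\m u,\m z]$ to each column. Otherwise it applies $\E[\m y|\m u_0,\m z]$. It outputs zero if the encoder has failed or the estimate has norm above $N$.

\emph{Distortion.} Let $\m E_1$ and $\m E_0$ be the empirical error covariances of these two linear estimates, formed with the true codewords. Up to $O(1/N)$, the conditional mean of $\m E_1$ given $(Y,U_0,U_1)$ is a smooth function of $\Gm$ that equals $\m K_p$ at $\Sg_{\m y}$. Since $\E\Gm=\Sg_{\m y}$ and $\E\|\Gm-\Sg_{\m y}\|^2=O(1/N)$, the mean of $\m E_1$ is $\m K_p+O(1/N)$. Moreover $\m E_0-\m E_1=\m S+O_*(\sqrt{\log N/N})$. The expected error covariance is therefore at most
\[
\m K_p+p\m S+O(\log N/N)\m I=\m K+O(\log N/N)\m I.
\]

By Carath\'eodory's theorem, a mixture of $O(1)$ deterministic codes has the same error covariance. Use this mixture on the first $N-L$ samples, where $L=\lceil C\log N\rceil$. Encode each remaining sample with a fixed finite quantizer whose error covariance $\m J$ satisfies $\m{CJC}^T\preceq\frac12\Sg_2$. The last sample is independent of the first $N-L$, so the encoder can use it to select the member of the mixture, and it sends this selection. The code is now deterministic, and it satisfies (\ref{con2}) when $C$ is large. These changes cost $O(\log N)$ nats. This proves the upper bound.

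\subsection{Lower Bound}
Fix a code satisfying (\ref{con}), and put $s=\log M-NR(\m D)$. Let $\phi_N$ be the density of a standard Gaussian block, and define
\[
G=\log\big(M\,\Pb(w|Z)\big),\qquad \ell=\log\frac{p(Y|w,Z)}{\phi_N(Y-\hat Y)}.
\]
Both are log-likelihood ratios, so $\E e^{-G}\le1$ and $\E e^{-\ell}\le1$. Bayes' rule gives
\begin{equation}\label{id}
G+\ell=s+\tfrac12\|Y-\hat Y\|^2-\tfrac12\ip{Y-\bar Y}{\Sg^{-1}(Y-\bar Y)}.
\end{equation}
By Lemma \ref{LK}, $\E[G+\ell]\le s$. Consequently
\begin{equation}\label{budget}
0\le\E G\le s,\qquad0\le\E\ell\le s,\qquad\E[G_++\ell_+]\le s+2.
\end{equation}
In particular $s\ge0$, which settles $V=0$. From now on $V>0$, and we may assume $s\le N\Lambda_N$.

The idea is as follows. Given $Y$, the variable $G$ is close to a constant $\mu$ plus a quadratic $q$ of variance about $NV$. But $G$ is essentially nonnegative, so it must leave $\mu+q$ where the latter is negative. We show that this costs at least about $Nc\,\Pb(\mu+q<0)$ in the mean of $\ell_+$.

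\emph{Step 1: a second decoder.} Let $W'$ be an independent copy of $W$ and let $Z'=\m HY+W'$. Define $\hat Y'$, $\bar Y'$ and $\ell'$ with $Z'$ in place of $Z$. Put
\begin{gather*}
\tilde Y=\hat Y'+\m H^T(Z-Z'),\qquad e=Y-\tilde Y,\qquad\Delta=\tilde Y-\hat Y,\\
g=\m H(\hat Y'-\bar Y')+\m BW',\qquad\vartheta=\sqrt{N(\ell'_++\log N)}.
\end{gather*}
The quantities $w$, $g$ and $\ell'$ depend only on $\omega=(Y,W')$, which is independent of $W$. We write $\E_W$, $\Pb_W$ and $\nabla$ for expectation, probability and gradient in $W$ with $\omega$ fixed. Define $q$ by (\ref{q}) with this $g$. For fixed $w$, the function $\Pb(w|Z)$ is smooth and positive, and differentiation gives
\begin{equation}\label{grad}
\nabla G=\m H(\hat Y-\bar Y),\qquad\nabla q=g-\m BW=\m H(\tilde Y-\bar Y),\qquad\nabla(G-q)=-\m H\Delta.
\end{equation}
Jensen's inequality for $\exp(\|\cdot\|^2/C)$ shows that $\|\hat Y\|^2$ and $\|\hat Y'\|^2$ are $O_*(N)$.

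\begin{lemma}\label{LS}
(a) $\E\|\Delta\|^2\le16s$.

(b) If a block $F$ with $O(1)$ rows is a function of $(w,Z)$, then $eF^T=O_*(\|F\|\vartheta/\sqrt N)$.

(c) Up to errors $O_*(\vartheta)$, we have $ee^T=eY^T=N\m I$, $gg^T=N(\m B-\m B^2)$ and $gY^T=N\m{HA}$.
\end{lemma}
\begin{IEEEproof}
Put $\varepsilon=Y-\hat Y'$ and $\zeta=\varepsilon-\m H^TW$. Let $\Pb_0$ be the law of $(w,Z',Y,W)$ under which $(w,Z')$ has its true distribution, while $\varepsilon$ and $W$ are standard Gaussian blocks independent of each other and of $(w,Z')$. By the definition of $\ell'$,
\begin{equation}\label{com}
\E[\exp(-\ell')\,\xi]\le\E_0\xi\qquad\text{for all }\xi\ge0.
\end{equation}
Under $\Pb_0$, the block $\zeta$ is uncorrelated with $Z-\m H\hat Y'=\m H\varepsilon+W$. It is therefore independent of $(w,Z,Z')$. Its columns are independent and Gaussian, with covariance $\m I+\m H^T\m H\preceq2\m I$.

(a) For a function $F$ of $(w,Z,Z')$ we thus have $\E_0\exp(\ip\zeta F-\|F\|^2)\le1$. By (\ref{com}) and Jensen's inequality, $\E\ip\zeta F\le\E\|F\|^2+s$. Exchanging $W$ and $W'$ preserves the true law and maps $(\zeta,\Delta)$ to $(\zeta+\Delta,-\Delta)$. Hence $\E\ip\zeta\Delta=-\frac12\E\|\Delta\|^2$. Now take $F=-\Delta/4$.

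(b) If $\E_0\exp(\xi^2/C)\le C$, then (\ref{com}) and Markov's inequality give $\xi=O_*(\vartheta/\sqrt N)$ under the true law. This applies to $\xi=\|\zeta F^T\|/\|F\|$. Finally $e=\zeta+\m H^TW'$, and $W'$ is independent of $F$.

(c) Write $\approx$ for equality up to $O_*(\vartheta)$. The principle in (b) applies to $\|\varepsilon F^T\|/\|F\|$ for $F=\hat Y',Z',W$. By Bernstein's inequality it also applies to $\min(\|\varepsilon\varepsilon^T-N\m I\|,N)/\sqrt N$. All these blocks have squared norm $O_*(N)$. It follows that
\[
\varepsilon\varepsilon^T\approx\varepsilon Y^T\approx N\m I,\qquad\varepsilon Z'^T\approx0,\qquad\varepsilon W^T\approx0,\qquad\varepsilon W'^T\approx-N\m H^T.
\]
Expanding $e=\varepsilon-\m H^T(W-W')$ gives the claims about $e$. For $U'=\hat Y'-\bar Y'=(Y-\bar Y')-\varepsilon$ we get $U'U'^T\approx U'Y^T\approx N\m A$ and $U'Z'^T\approx0$, and hence $U'W'^T\approx-N\m{AH}^T$. Expanding $g=\m HU'+\m BW'$ gives the rest.
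\end{IEEEproof}

\emph{Step 2: the cost of leaving the quadratic.} Take $\m T$ from Lemma \ref{LT}, and put $v=\m TY$ and $\chi=\ip{\m H(Y-\hat Y)}{\m T\hat Y}$.

\begin{lemma}\label{LL}
We have $\E\chi^2=O(N^{1.26})$ and
\begin{equation}\label{key}
-\ip v{\nabla(G-q)}\le G+\ell+\chi+O_*(\vartheta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{LS}, $e\hat Y^T$ and $e\tilde Y^T=eY^T-ee^T$ are $O_*(\vartheta)$, and therefore so is $e\Delta^T$. Since $Y=\hat Y+\Delta+e$, identity (\ref{id}) becomes $G+\ell=s+\frac12\|\Delta\|^2+O_*(\vartheta)$. Also
\[
\ip{\m H\Delta}{\m TY}=\chi-\ip{\m He}{\m T\hat Y}+\ip{\m H\Delta}{\m T\Delta}+\ip{\m H\Delta}{\m Te}\le\chi+\tfrac12\|\Delta\|^2+O_*(\vartheta).
\]
Together with (\ref{grad}) and $s\ge0$, this proves (\ref{key}).

Let $\mathcal C$ be the covariance operator of $\m HY$ given $(w,Z)$. Differentiation shows that $\mathcal C$ is the Jacobian of $\m H\hat Y$ with respect to $Z$; this is the identity of \cite{HN}. Conditional Jensen's inequality, followed by Gaussian integration by parts along $v$, gives
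\[
\E\chi^2=\E\ip{\m T\hat Y}{\mathcal C\m T\hat Y}\le\E\ip v{\mathcal Cv}=\E\big[\ip vW\ip v{\m H\hat Y}\big].
\]
The integration by parts is valid because the derivative is nonnegative and the last product is integrable. Substitute $\hat Y=\tilde Y-\Delta$. The first term contributes $\E\|\m H^Tv\|^2=O(N)$. The second contributes $O(N\sqrt s)$, by Cauchy--Schwarz and Lemma \ref{LS}(a).
\end{IEEEproof}

\emph{Step 3: fixing $\omega$.} Put
\[
\alpha=\frac c{\sqrt{V\tr(\m T\Sg_{\m y}\m T^T)}},\qquad\theta=\frac\alpha{20},\qquad\eta=\frac{\theta^2}{12}.
\]
Let $\sigma^2=\E_Wq^2$, $\hat v=v/\|v\|$ and $\beta=\ip g{\hat v}$. By (\ref{budget}), $\ell'\le N^{0.6}$ with probability $1-O(N^{-0.09})$, and then $\vartheta=O(N^{0.8})$. By Lemmas \ref{LT} and \ref{LS}(c), with probability $1-O(N^{-0.09})$,
\begin{equation}\label{nom}
\sigma^2=NV+O(N^{0.8}),\qquad\beta\|v\|=Nc+O(N^{0.8}),\qquad\beta/\sigma=\alpha+O(N^{-0.2}).
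\end{equation}
Since $\beta^2\le\sigma^2-\frac N2\tr\m B^2$, it follows that $0<\alpha<1$. By Markov's inequality, all $\omega$ outside a set of probability $O(N^{-\eta})$ satisfy (\ref{nom}) and the following conditions:
\begin{itemize}
\item $\E_W\|\Delta\|^2\le N^{1/2+2\eta}$ and $\E_W\chi^2\le N^{1.3}$;
\item outside an event of $\Pb_W$-probability $N^{-10}$, we have $G\ge-N^{0.1}$, and (\ref{key}) holds with error $CN^{0.8}$.
\end{itemize}
We claim that every such $\omega$ satisfies
\begin{equation}\label{goal}
\E_W[G_++\ell_+]\ge N\Lambda_N-O(N^{1/2-\eta}).
\end{equation}
Averaging over $\omega$ and using (\ref{budget}) then proves (\ref{bounds}) with $\delta=\eta/2$.

Put $\mu=\E_WG$ and $r=G-\mu-q$. The Gaussian Poincar\'e inequality $\operatorname{Var}f(W)\le\E\|\nabla f(W)\|^2$ \cite{BLM} and (\ref{grad}) give $\E_Wr^2\le N^{1/2+2\eta}$. We may assume $\mu<N\Lambda_N$, since otherwise (\ref{goal}) is immediate. Define $a_0$ by $cQ(a_0)=2\Lambda_N$, and set
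\[
x=\max(\mu,a_0\sigma)+2N^{1/2-\eta}.
\]
Then $x/\sigma=(1+o(1))\sqrt{\log N}$.

Let $\mathcal F=\{q\le-0.9\sigma\sqrt{\log N}\}$ and $\psi=1_{\mathcal F}\,(-\ip{\hat v}{\nabla r})_+$. By Lemma \ref{LQ}, $\Pb_W(\mathcal F)\le N^{-0.4}$. On $\mathcal F$ we have $G\le\mu+|r|$. So (\ref{key}) and Cauchy--Schwarz yield
\begin{equation}\label{up}
\|v\|\,\E_W\psi\le\E_W\ell_++O(N^{0.45}).
\end{equation}

\emph{Step 4: integration along lines.} Put $t=\ip{\hat v}W$ and $\tau=\theta\sqrt{\log N}$. Let $\mathcal A$ be the set of $W$ for which
\[
q<-x,\quad t<-\tau,\quad r(W+\tau\hat v)\le N^{1/2-\eta},\quad G\ge-N^{0.1},\quad|\ip{\m B\hat v}W|\le\log N.
\]
For $W\in\mathcal A$ and $0\le u\le\tau$ we have $q(W+u\hat v)\le q(W)+\tau\sigma$, so $W+u\hat v\in\mathcal F$. Therefore
\[
\int_0^\tau\psi(W+u\hat v)\,du\ge r(W)-r(W+\tau\hat v)\ge-x-q(W).
\]
Fubini's theorem and the identity $\int_{-\infty}^b(-t)\phi(t)\,dt=\phi(b)$ now give
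\begin{equation}\label{line}
\E_W\psi\ge\E_W\Big[(-t)_+\int_0^{(-t)_+}\psi(W+u\hat v)\,du\Big]\ge\E_W\big[(-t)(-x-q)1_{\mathcal A}\big].
\end{equation}

Next we show that $\mathcal A$ covers almost all of $\{q<-x\}$. The variable $q-\beta t$ has the form (\ref{q}) and variance $\sigma^2-\beta^2$. By Lemma \ref{LQ},
\[
\Pb_W(q<-x,\ t\ge-\tau)\le\Pb_W(q-\beta t<-x+\beta\tau)=N^{-\frac{(1-\alpha\theta)^2}{2(1-\alpha^2)}+o(1)}\le N^{-\frac12-\frac{\alpha^2}4+o(1)}.
\]
For $t<-\tau$ we have $\phi(t)\le\exp(-\tau^2/2)\phi(t+\tau)$. Translation and Chebyshev's inequality give
\[
\Pb_W\big(t<-\tau,\ r(W+\tau\hat v)>N^{1/2-\eta}\big)\le N^{-\theta^2/2}N^{-1/2+4\eta}=N^{-1/2-2\eta}.
\]
Thus $\{q<-x\}\setminus\mathcal A$ has probability $O(N^{-1/2-2\eta})$. Since $t(x+q)=O_*(\sqrt N\log^2N)$, replacing $\mathcal A$ by $\{q<-x\}$ changes the last term of (\ref{line}) by $O(N^{-\eta})$. Integration by parts gives
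\[
\E_W[(-t)(-x-q)_+]=\E_W\big[(\beta-\ip{\m B\hat v}W)1_{\{q<-x\}}\big]=\beta Q(x/\sigma)+O(N^{-0.3}).
\]
Multiply by $\|v\|=O(\sqrt N)$, and use (\ref{nom}) and (\ref{up}). We obtain
\[
\E_W[G_++\ell_+]\ge\mu_++Nc\,Q(x/\sigma)-O(N^{1/2-\eta}).
\]
If $\mu\ge a_0\sigma$, then $\mu=(x/\sigma)\sqrt{NV}+O(N^{1/2-\eta})$, and (\ref{goal}) follows from the definition of $\Lambda_N$. If $\mu<a_0\sigma$, then $cQ(x/\sigma)=(2-o(1))\Lambda_N$, and (\ref{goal}) follows again.

\subsection{Lower Bound for a Scalar Observation}
Let $n_y=1$ and $V>0$. Then $\m A=\m S=2c$ and $\m H^T(\m I-\frac12\m B)\m H=V/(2c)$. We keep (\ref{id}), (\ref{budget}) and Step 1. Steps 2--4 are replaced by a single integration by parts, against a weight that the decoder can compute. In this subsection
\[
a=a_N,\qquad\sigma_0=\sqrt{NV},\qquad\mu=a\sigma_0,\qquad\kappa=c/V.
\]

\emph{Conditioning.} Let $\mathcal G$ be the set of $\omega$ with $\ell'\le N^{0.6}$ and $|\E_Wq^2-NV|\le C\vartheta$. By Lemma \ref{LS}(c), we can choose $C$ so that the second condition fails with probability $O(N^{-10})$. Write $\Eg\xi=\E[1_{\mathcal G}\xi]$, and define two functions of $(w,Z)$:
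\[
G^\circ=\log\big(1+N^{10}M\,\Pb(w,\mathcal G|Z)\big),\qquad U=\E[Y|w,Z,\mathcal G]-\bar Y.
\]
Then $0\le G^\circ\le G_++11\log N$. On $\mathcal G$ we have $G\le G^\circ$ unless $\Pb(\mathcal G|w,Z)<N^{-10}$, an exception of probability at most $N^{-10}$. Also $1_{\mathcal G}\|U\|^2=O_*(N)$, by Jensen's inequality. The event $\mathcal G$ is conditionally independent of $Z$ given $Y$, so as in (\ref{grad}),
\begin{equation}\label{gradG}
\nabla G^\circ=\big(1-\exp(-G^\circ)\big)\m HU,\qquad\text{where}\quad\Eg\exp(-G^\circ)\le N^{-10}.
\end{equation}

\emph{The weight.} For $u\ge0$ put
\[
h(u)=\phi(a)\,\frac{Q}{\phi}\Big(\frac{u-\mu}{\sigma_0}\Big),\qquad\Phi(u)=u+Nc\,h(u)-\kappa q\int_0^uh.
\]
By the standard bounds on the Mills ratio $Q/\phi$, the function $h$ is positive and decreasing, and
\begin{equation}\label{hprop}
h(0)=1-Q(a),\qquad|(\log h)'|\le(a+1)/\sigma_0,\qquad uh(u)\le2\mu h(u)+O(1).
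\end{equation}
By (\ref{aN}), $h$ solves Stein's equation $Nc\,h'(u)=\kappa(u-\mu)h(u)-1$. Hence
\[
\Phi'(u)=\kappa(u-\mu-q)h(u),
\]
and $\Phi$ is minimized over $u\ge0$ at $u_0=(\mu+q)_+$.

Put $h^\circ=h(G^\circ)$ and $\Xi=\Phi(G^\circ)-\Phi(u_0)\ge0$. If $G^\circ>u_0-\sigma_0/a$, then (\ref{hprop}) gives $h^\circ\le Ch(u_0)$. Otherwise, integrating $-\Phi'$ over $[G^\circ,G^\circ+\sigma_0/a]$ gives $\Xi\ge(\sigma_0/a)^2h^\circ/C$. In both cases
\begin{equation}\label{slack}
h^\circ\le Ch(u_0)+C\,\Xi\log N/N.
\end{equation}
For $\omega\in\mathcal G$, Lemma \ref{LQ} gives $\Pb_W(q<-b\sigma_0)\le CQ(b)$ for $0\le b\le a$. Therefore
\begin{equation}\label{Eh}
\E_Wh(u_0)\le C\phi(a)\Big(1+\int_0^a\frac{(1+b)Q(b)}{\phi(b)}\,db\Big)=O(a/\sqrt N).
\end{equation}

\emph{Integration by parts.} Let $\Psi=g-\frac12\m BW$. Then $\ip\Psi W-\operatorname{div}\Psi=q$. So for locally Lipschitz $f$ with square-integrable gradient,
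\begin{equation}\label{stein}
\E_W[qf]=\E_W\ip{\nabla f}\Psi.
\end{equation}
Under $\Eg$, the block $Y-\bar Y$ has conditional mean $U$ given $(w,Z)$. Since $h^\circ$ and $\hat Y$ are functions of $(w,Z)$, it follows that $\Eg[h^\circ\|Y-\hat Y\|^2]\ge\Eg[h^\circ(\|Y-\bar Y\|^2-\|U\|^2)]$. From (\ref{id}), $s\ge0$ and $\Sg=1+2c$ we obtain
\begin{equation}\label{s1}
\Eg[h^\circ(G+\ell)]\ge\Eg\big[h^\circ(Nc-\tfrac12\|U\|^2-C\vartheta)\big]-O(1).
\end{equation}
By (\ref{grad}),
\[
\Psi=(\m I-\tfrac12\m B)\m H(Y-\bar Y)-\m He+\tfrac12\m B(Z-\m H\bar Y).
\]
Pair this with $\m HU$, and interchange $U$ and $Y-\bar Y$ against functions of $(w,Z)$:
\[
\Eg[h^\circ\ip{\m HU}\Psi]=\Eg\Big[h^\circ\Big(\frac{\|U\|^2}{2\kappa}-\ip{\m HU}{\m He}+\tfrac12\ip{\m H(Y-\bar Y)}{\m B(Z-\m H\bar Y)}\Big)\Big].
\]
On $\mathcal G$, the second term is $O_*(\vartheta)$ by Lemma \ref{LS}(b). So is the third, because $Y-\bar Y$ is independent of $Z$.

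Insert this in (\ref{s1}), and apply (\ref{gradG}) and (\ref{stein}) with $f=\int_0^{G^\circ}h$. The term $\Eg[h^\circ G]$ is at most $C\Eg[\vartheta h^\circ]+O(1)$, by (\ref{hprop}) and $\mu\le C\vartheta$. We arrive at
\begin{equation}\label{s2}
\Eg[G^\circ+h^\circ\ell_+]\ge\Eg[\Phi(u_0)+\Xi-C\vartheta h^\circ]-O(1).
\end{equation}

To evaluate $\E_W\Phi(u_0)$, apply (\ref{stein}) with $f=\int_0^{u_0}h$. For $\omega\in\mathcal G$ we have $\ip{\nabla q}\Psi=NV+O_*(\vartheta)$. Lemma \ref{LQ} gives $\Pb_W(q\le-\mu)=Q(a)(1+O(a^2\vartheta/N))$. With (\ref{Eh}), it follows that
\begin{align}
\E_W\Phi(u_0)&\ge\mu+Nc\,h(0)\Pb_W(q\le-\mu)-C\vartheta\,\E_Wh(u_0)-O(1)\nonumber\\
&\ge N\Lambda_N-Ca\vartheta/\sqrt N.\label{s3}
\end{align}

\emph{Absorbing the errors.} On $\mathcal G$ we have $\vartheta=O(N^{0.8})$. Hence (\ref{slack}), (\ref{Eh}), (\ref{s2}) and (\ref{s3}) give
\[
\Eg[G^\circ+h^\circ\ell_+]\ge\Eg\big[N\Lambda_N-Ca\vartheta/\sqrt N+\tfrac12\Xi\big]-O(1).
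\]
On $\mathcal G$, the term $Ca\vartheta/\sqrt N$ is at most $\min(\ell'_+,N\Lambda_N)+O(\log N)$. When $\ell'>N^{0.6}$, this minimum equals $N\Lambda_N$. Therefore
\[
\Eg[G^\circ+h^\circ\ell_+]\ge N\Lambda_N+\tfrac12\Eg\Xi-\E\min(\ell'_+,N\Lambda_N)-O(\log N).
\]
The variables $\ell'$ and $\ell$ have the same law. By (\ref{slack}) and (\ref{Eh}),
\begin{align*}
\E\min(\ell_+,N\Lambda_N)&\le\E[(1-1_{\mathcal G}h^\circ)\ell_+]+N\Lambda_N\,\Eg h^\circ\\
&\le\E[(1-1_{\mathcal G}h^\circ)\ell_+]+O(\log N)+o(1)\,\Eg\Xi.
\end{align*}
Combining the last two displays yields $\Eg G^\circ+\E\ell_+\ge N\Lambda_N-O(\log N)$. Since $G^\circ\le G_++11\log N$, (\ref{budget}) gives $s\ge N\Lambda_N-O(\log N)$. This proves (\ref{sharp}) and completes the proof of Theorem \ref{main}.

\section{Special Cases}
By (\ref{aN}), $\Lambda_N=\sqrt{V/N}\,(a_N+Q(a_N)/\phi(a_N))$. The asymptotic series of the Mills ratio gives the following.

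\begin{corollary}
If $V>0$, then for every $k\ge0$
\[
R_N(\m D)-R(\m D)=\sqrt{\frac VN}\Big[a_N+\frac1{a_N}+\sum_{j=1}^k\frac{(-1)^j(2j-1)!!}{a_N^{2j+1}}+O(a_N^{-2k-3})\Big].
\]
In particular,
\[
R_N(\m D)=R(\m D)+\sqrt{\frac{V\log N}N}+\sqrt{\frac V{N\log N}}\Big(1+\log\frac c{\sqrt{2\pi V}}\Big)+O\Big(\frac1{\sqrt{N\log^3N}}\Big).
\]
\end{corollary}

An encoder that also knows $Z$ can encode $Y-\bar Y$. That problem has the same RDF and has $V=0$, so its redundancy is $O(\log N/N)$. Up to the remainder in Theorem \ref{main}, $\Lambda_N$ is thus the cost of keeping the side information from the encoder.

For a scalar observation, (\ref{Vc}) can be evaluated directly.

\begin{corollary}
Let $n_y=1$, $R=R(\m D)>0$ and $\rho^2=1-\Sigma_{y|\m z}/\Sigma_y>0$. Then (\ref{sharp}) holds with
\[
V=b-\tfrac12b^2,\qquad b=\rho^2(1-e^{-2R}),\qquad c=\tfrac12(e^{2R}-1).
\]
\end{corollary}

The next result refines the mean-squared error formula of \cite{Tian}.

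\begin{proposition}
Replace (\ref{con}) by $\frac1N\E\|X-\hat X\|^2\le\tr\Sg_{\m x|\m{yz}}+d$, where $0<d<\tr\m C\Sg\m C^T$. Let $\lambda$ solve $\sum_i\min(\lambda,\lambda_i)=d$, where $\lambda_i$ are the eigenvalues of $\m C\Sg\m C^T$. Then Theorem \ref{main} holds with $R$, $V$ and $c$ computed from $\Sg_2=\lambda\m I$.
\end{proposition}
\begin{IEEEproof}
The constraint is $\tr\m{CK}'\m C^T\le d$, and the matrix (\ref{K}) meets it with equality. In the notation of Lemma \ref{LK}, a feasible $\m K'$ has $\sum_i\gamma_iJ_{ii}\le\sum_i\min(\gamma_i,1)$ and $J_{ii}\le1$. Hence
\[
\tr(\m K^{-1}\m K')=\sum_i\big(\gamma_i+(1-\gamma_i)_+\big)J_{ii}\le n_y.
\]
The lower bounds use the constraint only through this inequality. In the upper bound, choose the final quantizer so that $\tr\m{CJC}^T\le d/2$.
\end{IEEEproof}

Finally, (\ref{sharp}) does not extend to all vector observations, and the exponent in (\ref{bounds}) must depend on the problem.

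\begin{proposition}
For every $\epsilon>0$ there are a source with $n_x=n_y=n_z=2$ and a matrix $\m D$, satisfying the assumptions of Theorem \ref{main}, such that $R_N(\m D)\le R(\m D)+\Lambda_N-N^{-1/2-\epsilon}$ for all large $N$.
\end{proposition}
\begin{IEEEproof}
Take $\m x=\m y$, $\Sg=2\m I$, $\m D=\m I$ and $\m H=\diag\{h_1,h_2\}$ with $0<h_j^2<\frac12$. The two components are independent, with constants $V_j=h_j^2-\frac12h_j^4$ and $c_j=\frac12$. Thus $V=V_1+V_2$ and $c=1$. Choose $V_1=\eta V_2$ with $\eta>0$ small, and put
\[
\mu=a_N\sqrt{NV},\qquad\mu_1=-3\eta\mu,\qquad\mu_2=(1+3\eta)\mu.
\]

Encode component $j$ as in Section III-A, with margin $\mu_j$ and a parameter $p_j=O(N^{-1/2})$ chosen below. Make one change: the labels of the second component are assigned independently to \emph{pairs} of indices. Let $\imath_j$ and $t_j$ be the information densities and thresholds. The decoder accepts a first index if its label matches and $\imath_1\ge t_1$. It accepts a pair if both labels match, $\imath_2\ge t_2$ and $\imath_1+\imath_2\ge t_1+t_2$.

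Wrong acceptances have probability $O(N^{-10})$, by the same union bound as before. For pairs with a correct first index, use the second label and the test on $\imath_2$. For the other pairs, use both labels and the test on the sum.

Let $q_j$ be the quadratic term of component $j$, and put $\xi_j=q_j+\mu_j$. The first codeword is lost only if $\xi_1<0$ and $\xi_1+\xi_2<0$. The second is lost only if $\xi_2<0$ or $\xi_1+\xi_2<0$. These events have probabilities
\begin{equation}\label{two}
\Pb(\xi_1+\xi_2<0)-\Pb(0\le\xi_1<-\xi_2)\quad\text{and}\quad\Pb(\xi_1+\xi_2<0)+\Pb(0<-\xi_2\le\xi_1).
\end{equation}
Condition on $Y$ and the selected codewords, so that $\xi_1$ and $\xi_2$ are independent. Lemma \ref{LQ} gives, uniformly, $\Pb(\xi_1+\xi_2<0)=Q(a_N)+O(\log N/N)$ and
\[
\Pb(\xi_2<0\le\xi_1)\sim\pi_N:=Q\Big(\frac{-\mu_1}{\sqrt{NV_1}}\Big)Q\Big(\frac{\mu_2}{\sqrt{NV_2}}\Big)=N^{-\frac12(1+\eta)(9\eta+(1+3\eta)^2)+o(1)}.
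\]
On this event, by the same lemma, the pair $\frac\mu{NV_2}(\xi_1,-\xi_2)$ converges in law to independent exponential variables with rates $3$ and $1+3\eta$. So the conditional probability that $\xi_1<-\xi_2$ tends to $3/(4+3\eta)$.

For small $\eta$ this limit exceeds $0.7$, and $\log N/N=o(\pi_N)$. The probabilities in (\ref{two}) are then at most
\[
p_1:=Q(a_N)-0.7\pi_N\qquad\text{and}\qquad p_2:=Q(a_N)+0.3\pi_N.
\]
As in Section III-A, both error variances are at most $1+O(\log N/N)$. Multiplying the second component by a shared random sign before coding, and undoing it afterwards, makes the off-diagonal error covariance vanish. The last paragraph of Section III-A now gives a deterministic code that satisfies (\ref{con}). Its rate is
\[
R(\m D)+\frac\mu N+\frac{p_1+p_2}2+O\Big(\frac{\log N}N\Big)=R(\m D)+\Lambda_N-(0.2-o(1))\pi_N.
\]
The exponent of $\pi_N$ tends to $-\frac12$ as $\eta\to0$, which proves the claim.
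\end{IEEEproof}

\section{Conclusions}
Under a strictly feasible constraint on the expected error covariance, two constants determine the redundancy of nondegenerate remote vector Gaussian coding with side information, up to $O(N^{-1/2-\delta})$. The constant $V$ measures the fluctuation of the information that the side information carries about the codeword. The constant $c$ is the rate needed, per unit of probability, to make up for losing the binned layer. For a scalar observation they determine the optimal message length to within $O(\log N)$ nats. For vector observations, partial decoding can save a further positive power of $N$ in message length. The exact size of that saving, and the coefficient of $\log N$ in the scalar case, are not determined here.

\end{document}
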